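# How Long Can a Private Agent Control a Population Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang-Zhao and Ng (2024) make reinforcement learning over a population of $N$ individuals differentially private with a meta algorithm that privatizes every state. They leave open whether a directly designed agent can do better. We study this question through the number of steps for which an agent can keep a two-status population in a safe range. Up to logarithms, the optimum over all $(\epsilon,\delta)$-private agents is $\epsilon^2N^2$ for uniformly unstable dynamics and $\epsilon^2N^3$ for the voter model, and the meta algorithm attains both. The meta algorithm cannot exceed the cubic rate on any non-contracting process. We then construct an arbitrarily small, infinitely differentiable, destabilizing perturbation of the voter model that a directly designed private agent controls for superpolynomially many steps. No such example can be analytic.

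## 1 Introduction

An agent that manages an epidemic or the spread of an opinion observes the same people many times, and one privacy budget must cover the whole interaction. Yang-Zhao and Ng (2024) formalize this setting. Their meta algorithm divides the budget over $T$ steps, adds noise to each population histogram, and passes the result to an arbitrary reinforcement learning (RL) algorithm. Their utility bound vanishes only when the *per-step* budget grows, so it does not say how long a fixed total budget lasts. They name directly modified algorithms and sublinear regret as open directions.

Their measure of utility, the value function of a privatized MDP, is defined only for agents that privatize states. To compare all private agents we use a task that makes sense for each of them: keep the population in a safe range for as long as possible. The dynamics are known to the agent, and their only randomness comes from independent individual transitions. A non-private agent succeeds for $e^{\Omega(N)}$ steps.

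### 1.1 Related Work

Most work on private RL assigns each user one episode (Vietri et al., 2020). In the related contextual bandit setting, Shariff and Sheffet (2018) show that differential privacy forces linear regret, because the best action depends on one person's data. In our setting one person moves the state by only $1/N$. Work on private control, such as Yazdani et al. (2018) and Kawano and Cao (2019), analyses architectures that inject noise. We are not aware of a horizon bound there that covers every private controller.

Data-rate theorems bound the information needed for stabilization (Tatikonda and Mitter, 2004; Nair and Evans, 2004; Atay et al., 2026), and concentrated privacy bounds the information released (Bun and Steinke, 2016). Our limit on the meta algorithm combines these two ideas. Bun and Steinke point out that approximate privacy obeys no such information bound, because of propose-test-release (Dwork and Lei, 2009).

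Lower bounds for approximate privacy instead use fingerprinting (Bun et al., 2014). Steinke and Ullman (2015) show that only $O(\epsilon^2N^2/\log(1/\delta))$ marginals can be released accurately, and we borrow their use of group privacy to obtain the dependence on $\delta$. These results require accurate answers on data chosen by the attacker. Our agent gives no answers and need only perform well on one known process.

Our directly designed agent uses the combination of distance to instability and sparse vector due to Bassily et al. (2018). Their method needs queries that are already stable. Our agent makes its queries stable by steering the population.

### 1.2 Contributions

We consider two questions.

1. For how long can any private agent control a population process?
2. How much of that time does the meta algorithm achieve?

The table gives our answers for constant $\epsilon$ and $\delta=1/\mathrm{poly}(N)$, with logarithmic factors omitted.

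| Dynamics | Meta algorithm | Best private agent |
|---|---|---|
| Uniformly unstable and $C^2$ | $N^2$ | $N^2$ |
| Voter model | $N^3$ | $N^3$ |
| Non-contracting and analytic | at most $N^3$ | at most $N^{O(1)}$ |
| A $C^r$ perturbation of the voter model | at most $N^3$ | at least $\exp(N^{1/(r+2)})$ |
| A $C^\infty$ perturbation of the voter model | at most $N^3$ | superpolynomial |

Thus the meta algorithm can be improved only by logarithmic factors in the first two cases, and by more than any polynomial in the last two. Adding instability to a process can greatly lengthen the time for which it can be controlled privately.

## 2 Preliminaries

An *agent* is any randomized rule that receives counts $j_0,j_1,\ldots\in\{0,\ldots,N\}$ and outputs an action $a_t$ after each $j_t$.

**Definition 1 (Private agent).** At each of $T$ steps, an adversary who has seen the earlier actions submits two counts that differ by at most one. The agent always receives the first count in world 0 and the second in world 1. It is *$(\epsilon,\delta)$-private* if $\mathbb P_0(\Omega)\le e^\epsilon\mathbb P_1(\Omega)+\delta$ for every adversary and every event $\Omega$ determined by the adversary's coins and the actions.

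This is the adaptive composition guarantee in Theorem 1 of Yang-Zhao and Ng, stated for agents with hidden memory in the manner of Jain et al. (2023). We use four standard facts.

- **(P1) Group privacy.** If the submitted counts differ by at most $k$, then $\mathbb P_0(\Omega)\le e^{k\epsilon}(\mathbb P_1(\Omega)+k\delta)$. This follows by interpolating between the two streams in $k$ steps.
- **(P2) Composition** (Dwork et al., 2010). The adaptive composition of $T$ mechanisms, each $(\epsilon',0)$-private, is $(\epsilon,\delta)$-private if $\sqrt{2T\log(1/\delta)}\,\epsilon'+T\epsilon'(e^{\epsilon'}-1)\le\epsilon$.
- **(P3) Divergence** (Bun and Steinke, 2016, Proposition 3.3). Two laws whose likelihood ratio lies in $[e^{-u},e^u]$ have KL divergence at most $u^2/2$.
- **(P4) Sparse vector** (Dwork and Roth, 2014, Theorem 3.23). Let $\nu_0\sim\mathrm{Lap}(2/\epsilon)$ and $\nu_1,\nu_2,\ldots\sim\mathrm{Lap}(4/\epsilon)$ be independent, and fix a threshold $q_0$. The first $l\ge1$ with $q_l+\nu_l\le q_0+\nu_0$ is $(\epsilon,0)$-private with respect to changing each of $q_1,q_2,\ldots$ by at most one.

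Throughout, $N$ is even and sufficiently large, and
$$N^{-1/10}\le\epsilon\le10,\qquad e^{-N^{1/10}}\le\delta\le N^{-1/2},\qquad B:=\frac{\epsilon^2N^2}{\log(1/\delta)}.$$

## 3 Problem Setting

### 3.1 Model

Each individual has status 0 or 1, and the agent observes the number $j_t$ with status 1. We describe the state in the variance-stabilizing coordinate
$$z_t=\arcsin(2s_t-1),\qquad s_t=j_t/N,\qquad z_0=0.$$
A process is specified by a *drift* $f:[-\pi/2,\pi/2]\to[-1/2,1/2]$. After action $a_t\in[-1,1]$, each individual independently takes status 1 with probability
$$\tfrac12\bigl(1+\sin(f(z_t)+a_t)\bigr).$$
This is an ergodic MDP on histograms. The *safe set* is $I=[-1/4,1/4]$.

**Example 1 (Voter model).** Let $f(z)=z$ on $I$. Under action 0, everyone copies the status of a uniformly random individual. Other actions bias the copying, as an information campaign would.

Write $z_{t+1}=f(z_t)+a_t+\xi_t$. The following lemma is proved in Appendix A.

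**Lemma 1.** *Given the past, $|\mathbb E\xi_t|\le C/N$, $\operatorname{Var}\xi_t\ge c/N$ and $\mathbb P(|\xi_t|\ge u)\le2e^{-cNu^2}$. For predictable $\sigma_t\in[-1,1]$,*
$$\mathbb P\Bigl(\max_{t\le n}\Bigl|\sum_{l<t}\sigma_l\xi_l\Bigr|\ge u+Cn/N\Bigr)\le2e^{-cNu^2/n}.\tag{1}$$

### 3.2 Formalizing the Privacy Horizon

An agent *survives* $T$ steps if $z_0,\ldots,z_T\in I$. A *meta agent* passes each state through an $(\epsilon',0)$-private mechanism, with $\epsilon'$ satisfying (P2), and chooses its actions from the history of outputs in any way. This covers Algorithm 1 of Yang-Zhao and Ng with any mechanism and any RL algorithm.

**Definition 2 (Privacy horizon).** $T^*$ is the largest $T$ for which some $(\epsilon,\delta)$-private agent survives $T$ steps with probability at least $1/2$. $T_{\rm meta}\le T^*$ is the same quantity for meta agents.

By Lemma 1, the non-private policy $a_t=-f(z_t)$ survives $e^{cN}$ steps. If $|f'|\le1-c$ near an interior point $z^*$ of $I$, so does an agent that ignores its data: it steers to $z^*$ and then repeats the action $z^*-f(z^*)$. For increasing $C^1$ drifts, the remaining case is the following.

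**Assumption 1 (No contraction).** On $I$, the drift is $C^1$ and $1\le f'\le1+D$, for a fixed $D\ge1$.

For $\lambda\in[0,1]$, we call $f$ *$\lambda$-regular* if $1+\lambda\le f'\le1+D\lambda$ and $f'$ is $D\lambda$-Lipschitz on $I$. The voter model is $0$-regular. Every $C^2$ drift with $\min_I f'>1$ is $\lambda$-regular for some $\lambda>0$ and some $D$. We allow $\lambda$ to depend on $N$.

The constants $c,C>0$ may change between lines. They depend only on $D$, except in Theorems 2(ii) and 3, where they may depend on $f$.

## 4 Bounds on the Privacy Horizon

### 4.1 The Meta Algorithm

**Theorem 1.**

*(i) Under Assumption 1, $T_{\rm meta}\le CBN$.*

*(ii) If $f$ is $\lambda$-regular and $\kappa=\lambda+1/N$, then $T_{\rm meta}\ge\lfloor B/(\kappa\log^5N)\rfloor$. The projected Laplace mechanism achieves this.*

*Proof (sketch).* An agent without data fails with constant probability every $N$ steps, and a meta agent is within KL divergence $B/4$ of such an agent. For (ii), the agent averages about $1/\kappa$ privatized states before each correction. Appendix B has the full proof. ∎

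For the voter model, the Laplace noise in (ii) has scale nearly $\sqrt N$, although the state lies in $[0,1]$. The per-step budget is about $N^{-3/2}$, far outside the range in which the utility bound of Yang-Zhao and Ng is informative.

### 4.2 Arbitrary Private Agents

**Theorem 2.**

*(i) If $f$ is $\lambda$-regular and $\kappa=\lambda+1/N$, then*
$$T^*\le CB\,\frac{\log(2N\kappa)}{\kappa}.$$
*In particular, the voter model has $T^*\le C\epsilon^2N^3/\log(1/\delta)$.*

*(ii) If a fixed drift $f$ satisfies Assumption 1 and is real analytic in a neighbourhood of $I$, then $T^*\le N^{C}$.*

*Proof (sketch).* The adversary simulates the process in blocks. In each block it also runs a *ghost* trajectory, which receives the same actions and noise plus a tiny push of random sign. The gap between the two trajectories grows to order $\log(1/\delta)/\epsilon$ individuals in case (i).

If the agent sees the ghost, the push is hidden in the noise, so the ghost's endpoint is almost uncorrelated with the sign. If the agent sees the true trajectory and keeps it safe, the ghost's endpoint is biased towards the sign. Enough blocks therefore distinguish the two worlds.

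The bias can be as small as $(\log N)/N$, which is far below the error of a normal approximation. We remove that error by importance weighting. Appendix C has the full proof. ∎

Theorems 1(ii) and 2(i) determine $T^*$ up to logarithms for every $\lambda$. They also limit regret. Suppose each safe step earns reward one and leaving $I$ ends the task. For $2T^*\le T\le e^{cN}$, every private agent has expected reward at most $3T/4$, against $(1-o(1))T$ without privacy. Regret is then linear even though the dynamics are known.

## 5 A Directly Designed Private Agent

Let $\psi$ be an odd, nondecreasing $C^\infty$ function that equals 1 on $[1,\infty)$. For $r\in\{1,2,\ldots,\infty\}$ define, on $I$,
$$f(z)=z+\sum_{i\ge i_0}\beta_i\,\psi\Bigl(\frac{z-1/i}{\omega_i}\Bigr),\qquad\omega_i=2^{-i},\qquad\beta_i=\begin{cases}2^{-(r+1)i}&r<\infty,\\2^{-i^{3/2}}&r=\infty.\end{cases}\tag{2}$$
Extend $f$ by constants outside $I$. Since $\sum_i\beta_i\omega_i^{-l}<\infty$ for each finite $l\le r$, the drift is $C^r$ on $I$ and tends to the identity in $C^r(I)$ as $i_0\to\infty$. Fix any $i_0\ge8$ large enough that $|f|\le1/2$ and $1\le f'\le2$. The drift does not depend on $N$.

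**Theorem 3.** *The drift (2) has $T_{\rm meta}\le CBN$, while*
$$T^*\ge\begin{cases}\exp\bigl(cN^{1/(r+2)}/\log^2N\bigr)&r<\infty,\\ \exp\exp\bigl(c(\log N)^{2/3}\bigr)&r=\infty.\end{cases}$$

The first claim is Theorem 1(i). For the second, view each term of (2) as a narrow *wedge*, which pushes states on its two sides apart at constant speed. The agent places the state near a wedge and waits until it has been pushed well to one side. It then reads the side, which no small group of individuals can change, and recentres.

Given $N$, choose the largest $i$ with $N\beta_i\omega_i\ge C_0$, where $C_0$ is a large absolute constant. Put
$$\beta=\beta_i,\quad\omega=\omega_i,\quad M=N\beta\omega,\quad R=\frac1{20i^2},\quad n=\Bigl\lceil\frac{2R}\beta\Bigr\rceil,\quad L=\frac R{M\omega}.$$
Note that $R\ge c/\log^2N$. For $l\ne i$ we have $|1/l-1/i|\ge\frac1{4i^2}+\frac1{4l^2}\ge5R+\omega_l$. All other wedges are therefore constant within distance $5R$ of $1/i$. Let $a^\circ$ be the action that cancels their sum. Under this action, and while $|u_t|\le5R$, the coordinate $u_t=z_t-1/i$ obeys
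$$u_{t+1}=u_t+\beta\psi(u_t/\omega)+\xi_t.\tag{3}$$

> **Algorithm 1: Wedge Agent**
>
> 1. Set $j^*=N(1+\sin(1/i))/2$ and draw $\nu_0\sim\mathrm{Lap}(2/\epsilon)$. Play $1/i-f(0)$.
> 2. Play $a^\circ$ for $n$ steps, ignoring the counts.
> 3. Read the current count $j$ and draw a fresh $\nu\sim\mathrm{Lap}(4/\epsilon)$.
> 4. If $|j-j^*|+\nu\le NR/2+\nu_0$, *halt*: play 0 from now on.
> 5. Otherwise play $a^\circ-(5R/2+\beta)\operatorname{sign}(j-j^*)$ and return to line 2.

We take $\operatorname{sign}(0)=1$.

### 5.1 Privacy Analysis

At any given reading,
$$\mathbb P\bigl(\max(|\nu|,|\nu_0|)>NR/8\bigr)\le2e^{-\epsilon NR/32}\le\delta.\tag{4}$$

**Lemma 2.** *Algorithm 1 is $(\epsilon,\delta)$-private for every $T$.*

*Proof.* Fix the adversary's coins. Run it against a version of the agent that never halts and uses the world 0 counts. This fixes a sequence of pairs submitted at the readings. Let $l^*$ be the first reading at which the two counts give different signs. Let $\tau_b$ be the first reading at which the test in line 4 fires on the world $b$ counts of this sequence. Each is $\infty$ if there is no such reading.

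By (P4), the laws of $\tau_0$ and $\tau_1$ are within a factor $e^\epsilon$. If $\tau_b\le l^*$, the real interaction in world $b$ follows the fixed run until the agent halts. The actions are then a function of $\tau_b$, and the function is the same in both worlds. At reading $l^*$ both counts are within one of $j^*$, so $\mathbb P(\tau_0>l^*)\le\delta$ by (4). ∎

### 5.2 Utility Analysis

**Lemma 3.** *Suppose $|u_0|\le R$ and $a^\circ$ is played for $n$ steps. With probability at least $1-Ce^{-cL}$, we have $|u_t|\le13R/4$ for all $t\le n$, and $|u_n|\ge7R/4$.*

*Proof (sketch).* Outside the wedge the state moves outwards at speed $\beta$. Inside it, noise ejects the state in about $N\omega^2$ steps, and $n$ is of order $L$ such periods. Appendix D has the full proof. ∎

On this event the reading has a margin of order $NR$ individuals, and line 5 returns the state to $[-R,R]$ with high probability. The cycle can be repeated $e^{cL}$ times. Appendix D deduces Theorem 3.

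## 6 Limitations and Future Work

Our processes have two statuses, homogeneous mixing and an additive control. Contact networks and larger status sets remain to be studied. Theorem 2 covers agents that see histograms, not agents with access to linked individual records. It also relies on the adaptive form of privacy, which is stronger than the oblivious form (Bun et al., 2026).

We do not determine the exponent in Theorem 2(ii), or whether the exponents in Theorem 3 are optimal. The wedge agent needs precise knowledge of the drift, and whether a similar strategy can be learned privately is open.

# Appendix

## A Properties of the Population Noise

### A.1 Proof of Lemma 1

Since $|f(z_t)+a_t|\le3/2$, the success probability $p$ of the next binomial draw is bounded away from 0 and 1. For $s,s'\in[0,1]$, the function $A(s)=\arcsin(2s-1)$ therefore satisfies
$$|A(s)-A(p)-A'(p)(s-p)|\le C(s-p)^2,\qquad|A(s)-A(s')|\ge2|s-s'|,\qquad|A(s)-A(p)|\le C|s-p|.$$
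We have $\xi_t=A(s_{t+1})-A(p)$. The three inequalities give, respectively, the bias bound, the variance bound and (with Hoeffding's inequality) the tail bound. The maximal Azuma inequality for sub-Gaussian martingale differences gives (1). ∎

### A.2 Comparison with a Gaussian Process

Let $f$ satisfy Assumption 1, and put $g(z)=f(z)+z/N$ on $I$. Extend $g$ to a $C^1$ function on $\mathbb R$ by repeatedly reflecting the graph of $g'$ at the ends of $I$. Then $1+1/N\le g'\le2+D$.

For $y\in\mathbb R$, clip $y$ to $[-\pi/2,\pi/2]$ and let $\mathsf j(y)$ be the integer nearest to $N(1+\sin y)/2$. Then
$$|\mathsf j(x)-\mathsf j(y)|\le N|x-y|/2+1.\tag{5}$$
Call $y$ *safe* if the state $z$ with count $\mathsf j(y)$ lies in $I$. In that case $|y-z|\le2/N$.

The *smoothed process* $y_t$ evolves as follows.

- If $y_t$ is safe, draw a count $j$ from the true transition at $(\mathsf j(y_t),a_t)$. Draw $u$ uniformly from $[j-\frac12,j+\frac12]\cap[0,N]$ and set $y_{t+1}=\arcsin(2u/N-1)$.
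- Otherwise draw $y_{t+1}\sim\mathcal N(g(y_t)+a_t,1/N)$.

Up to and including its first unsafe time, $\mathsf j(y_t)$ is exactly the population process. Define
$$w_t=\sqrt N\,\bigl(y_{t+1}-g(y_t)-a_t\bigr).$$

**Lemma 4.** *Consider $m$ steps of the smoothed process from any start, under any randomized causal rule for the actions. Let $\mathbb Q$ be the law obtained by instead drawing each $w_t$ as a fresh standard normal. Let $G$ be the event that all $|w_t|\le\log N$. There is a function $\Lambda\ge0$ of the states and actions, not depending on the rule, such that for all bounded $X$,*
$$\mathbb E[\Lambda X]=\mathbb E_{\mathbb Q}[X\mathbf 1_G],\qquad\mathbb E\Lambda^2\le e^{Cm/N},\qquad\mathbb Q(G^c)\le2me^{-(\log N)^2/2}.$$

*Proof.* Let $\varphi$ be the standard normal density and $p_t$ the density of $w_t$ given $y_t,a_t$. Put $\rho_t=\mathbf 1\{|w_t|\le\log N\}\,\varphi(w_t)/p_t(w_t)$ and $\Lambda=\prod_t\rho_t$. We show that $p_t>0$ on $[-\log N,\log N]$ and that $\mathbb E\rho_t^2\le1+C/N$ given the past. The first two claims follow, and the third is a union bound.

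If $y_t$ is unsafe, then $p_t=\varphi$. Otherwise let $z$ be its state, $\mu=f(z)+a_t$ and $p=(1+\sin\mu)/2$. For $|w_t|\le\log N$ we have $y_{t+1}=\mu+w_t/\sqrt N+O(1/N)$. Since $\sqrt{p(1-p)}=(\cos\mu)/2$,
$$\hat w:=\frac{\mathsf j(y_{t+1})-Np}{\sqrt{Np(1-p)}}=w_t+O\Bigl(\frac{1+w_t^2}{\sqrt N}\Bigr).$$
By Stirling's formula, this count has probability
$$(2\pi Np(1-p))^{-1/2}\exp\bigl(-\hat w^2/2+O((1+|\hat w|^3)/\sqrt N)\bigr).$$
Multiplying by $du/dw_t=\sqrt N(\cos y_{t+1})/2$ gives
$$p_t(w)=\varphi(w)\bigl(1+O((1+|w|^3)/\sqrt N)\bigr),\qquad|w|\le\log N.$$
Hoeffding's inequality gives $\mathbb P(|w_t|>\log N)\le1/N$. Hence $\mathbb E(\rho_t-1)^2\le C/N$. As $\mathbb E\rho_t\le1$, we obtain $\mathbb E\rho_t^2\le1+C/N$. ∎

By Cauchy–Schwarz, every event $F$ satisfies
$$\mathbb Q(F\cap G)^2\le e^{Cm/N}\,\mathbb P(F).\tag{6}$$

## B Proof of Theorem 1

**Part (i).** Fix a sequence of $N$ actions and a safe start, and take two independent trajectories $y,y'$ under $\mathbb Q$. Given the past, $|y_{t+1}-y'_{t+1}|$ is distributed as $|d+\mathcal N(0,2/N)|$ for some $d\ge|y_t-y'_t|$. This law is stochastically increasing in $d\ge0$. By induction, $|y_N-y'_N|$ dominates $|\mathcal N(0,2)|$.

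Two safe points are within $2/3$ of each other, so both trajectories stay safe with probability at most $(4/3)/\sqrt{4\pi}<4/9$. One trajectory therefore fails with $\mathbb Q$-probability at least $1/3$. By (6), the true process fails with probability at least $c$. It follows that an agent that ignores its data survives $T$ steps with probability at most $q=e^{-c\lfloor T/N\rfloor}$.

Now take a meta agent that survives with probability at least $1/2$. Compare its run with the run in which its mechanism is always fed the count $N/2$, so that it ignores its data. The likelihood ratio of each release lies within $e^{\pm N\epsilon'}$. By (P3), the chain rule and the constraint in (P2), the KL divergence between the runs is at most $TN^2\epsilon'^2/2\le B/4$. Data processing for the survival event gives $\frac12\log(1/q)-\log2\le B/4$. Hence $T\le CBN$.

**Part (ii).** Let $T=\lfloor B/(\kappa\log^5N)\rfloor$ and $\epsilon'=\epsilon/(2\sqrt{2T\log(1/\delta)})$, which satisfies (P2). The projected Laplace mechanism adds independent noises $\zeta_1,\zeta_2$ of scale $b=2/(N\epsilon')=\sqrt{32T/B}$ to $(s,1-s)$ and returns the nearest histogram. Thus $\tilde s$ is $s+\zeta$ clipped to $[0,1]$, where $\zeta$ is $(\zeta_1-\zeta_2)/2$ rounded to a multiple of $1/N$. With $h=\lceil1/(\kappa\log^2N)\rceil$ we have $N^{-2}\le b^2\le32h/\log^3N$.

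Let $\bar b=\min(1,b)$, and let $\mu(s)=\mathbb E[\tilde s\mid s]$, interpolated linearly. The variable $\tilde s-\mu(s)$ is sub-exponential at scale $C\bar b$. The slope of $\mu$ on $[s,s+1/N]$ is $\mathbb P(0\le s+\zeta<1)$. This is the mass that $(\zeta_1-\zeta_2)/2$ gives to a unit interval containing 0, so it is at least $c\bar b/b$.

The agent works in epochs of $h$ steps and plays $-f(0)$ at the first $h-1$ of them. At the last step it chooses $\hat z\in I$, with corresponding proportion $\hat s$, so that $\mu(\hat s)$ is closest to the average of the epoch's $h$ privatized states. It then plays $-f(\hat z)$.

Suppose an epoch starts in $[-1/8,1/8]$. The following all hold with probability $1-O(N^{-5})$.

1. By (1), the first $h-1$ steps move the state by at most
$$D\lambda(h-1)+C\sqrt{(h-1)\log N/N}+C(h-1)/N\le C/\sqrt{\log N}.$$
In particular, the state stays in $I$.
2. The epoch's average of $\mu(s_t)$ equals $\mu(\bar s)$ for some $\bar s$ between its smallest and largest $s_t$. By Bernstein's inequality for martingales, the average of $\tilde s_t$ is within $C\bar b\log N/\sqrt h$ of this value. Hence $|\hat s-\bar s|\le Cb\log N/\sqrt h\le C/\sqrt{\log N}$.
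3. The noise $\xi$ at the last step satisfies $|\xi|\le1/\sqrt{\log N}$.

If $z$ is the epoch's last state, the next epoch starts at $f(z)-f(\hat z)+\xi=O(1/\sqrt{\log N})$, which lies in $[-1/8,1/8]$. A union bound over at most $T=O(N^3)$ epochs completes the proof. ∎

## C Proof of Theorem 2

### C.1 Distortion

Let $\kappa\ge1/N$, $\Gamma\ge1$, and let $m_1\le N$ be a positive integer. Call $(\kappa,m_1,\Gamma)$ *admissible* if $g'\ge1+\kappa$, $(\sup g')^{m_1}\le\Gamma$, and every finite composition $H$ of maps $u\mapsto g(u)+\text{constant}$ satisfies
$$H'(u)\le\Gamma H'(u')\quad\text{whenever }|H(u)-H(u')|\le1.\tag{7}$$
The first half of the next lemma is the classical bounded distortion estimate (see de Melo and van Strien, 1993).

**Lemma 5.** *If $f$ is $\lambda$-regular, then $(\kappa,\lceil1/\kappa\rceil,e^{3D})$ is admissible for $\kappa=\lambda+1/N$. If $f$ is as in Theorem 2(ii), then $(1/N,1,N^C)$ is admissible.*

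*Proof.* In the regular case, $(\sup g')^{m_1}\le e^{D\kappa m_1}\le e^{3D}$. In the analytic case, $\sup g'\le2+D$. It remains to prove (7).

Follow the orbits $u_l,u'_l$ of $u\ne u'$ through the $n$ maps composing $H$. Put $d_l=|u_l-u'_l|$ and $e_l=|\log g'(u_l)-\log g'(u'_l)|$. We have $d_n\le1$ and must bound $\sum_{l<n}e_l$. Since $d_{l+1}\ge(1+\kappa)d_l$,
$$\kappa\sum_{l<t}d_l\le d_t.\tag{8}$$
In the regular case $e_l\le D\kappa d_l$, so the sum is at most $D$.

In the analytic case $e_l\le Cd_l$, so by (8) the indices with $d_l\le1/N$ contribute at most $2C$. For the other indices, we claim that on any interval of length at most one, the supremum of $g'-1$ is at most $C$ times its mean.

On $I$, the function $f'-1$ is either identically zero or a nonnegative polynomial times a positive continuous function. For polynomials of fixed degree, the supremum and the mean of the absolute value are equivalent norms, with constants independent of the interval. This proves the claim for subintervals of $I$. The reflections fold any interval of length at most one onto a subinterval of $I$, at most three-to-one, so the claim holds in general.

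Consequently $e_l\le C(d_{l+1}/d_l-1)\le C\log(d_{l+1}/d_l)$. The sum over indices with $d_l>1/N$ telescopes to at most $C\log N$. ∎

### C.2 The Attack

**Lemma 6.** *Let $(\kappa,m_1,\Gamma)$ be admissible, with $\Gamma\le N^C$. Put*
$$J=16\Gamma\sqrt{N/m_1},\qquad m=m_1+\Bigl\lceil\frac{\log J}{\log(1+\kappa)}\Bigr\rceil.$$
*Then $T^*\le CBm\,\Gamma^6e^{Cm/N}$.*

Lemmas 5 and 6 imply Theorem 2. In the regular case $\Gamma$ is constant and $m\le C\log(2N\kappa)/\kappa\le CN$. In the analytic case $\Gamma\le N^C$ and $m\le CN\log N$.

*Proof.* Take a private agent that survives $T$ steps with probability at least $1/2$. Set
$$k=\Bigl\lfloor\frac{\log(1/\delta)}{4\epsilon}\Bigr\rfloor,\qquad\Delta=\frac k{N\Gamma^3},\qquad\eta=\frac k{N\Gamma^2J}.$$
Our parameter range gives $2\le k\le N^{1/5}$, $k\epsilon\ge1$ and $ke^{k\epsilon}\delta=o(1)$. Let $\theta_t=\eta\sqrt N/m_1$ for $t<m_1$ and $\theta_t=0$ afterwards, so that $\|\theta\|_2=\Delta/16$.

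**The adversary.** It runs the smoothed process from 0, using the agent's actions, for $n=\lfloor T/m\rfloor$ blocks of $m$ steps. At any remaining steps it submits equal counts. Within a block we index time by $0,\ldots,m$. The adversary draws a fresh uniform sign $U$ and computes the ghost
$$x_0=y_0,\qquad x_{t+1}=g(x_t)+a_t+(w_t+U\theta_t)/\sqrt N.$$
For $t\ge m_1$, let $H_t$ be the composition of the maps $u\mapsto g(u)+a_l+w_l/\sqrt N$ over $m_1\le l<t$. Then $x_t=H_t(x_{m_1})$ and $y_t=H_t(y_{m_1})$. Define
$$\tau=\min\{t\ge m_1:\ H_t'(H_t^{-1}(0))\ge J\}.$$
We have $m_1<\tau\le m$, and whether $t<\tau$ is known before $a_t$ is chosen. This stopping time depends only on the maps that the two trajectories share.

While $t<\tau$ and $\max_{l\le t}|x_l|\le1/2$, the adversary submits $(\mathsf j(y_t),\mathsf j(x_t))$. For the rest of the block it submits $(\mathsf j(y_t),\mathsf j(y_t))$.

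**The gap.** Let $v_t=U(x_t-y_t)\ge0$. Each of the first $m_1$ steps multiplies $v_t$ by a value of $g'$ and adds $\eta/m_1$. So $v_t\le\Gamma\eta$ for $t\le m_1$, and $v_{m_1}\ge\eta$. We need two consequences.

*(a) If $t<\tau$ and $\min(|x_t|,|y_t|)\le1/2$, then $v_t\le k/N$.* This is immediate for $t\le m_1$. For later $t$, (7) gives $H'_t\le\Gamma J$ on $H_t^{-1}([-1,1])$, and $\Gamma J\cdot\Gamma\eta=k/N<1/2$. The image under $H_t$ of the segment between $x_{m_1}$ and $y_{m_1}$ therefore cannot leave $[-1,1]$, and its length is at most $k/N$.

By (a) and (5), the submitted counts always differ by at most $k$.

*(b) If $y_0,\ldots,y_m$ are safe, then $\max_{t\le\tau}|x_t|\le1/2$ and $v_\tau\ge\Delta$.* The first claim follows from (a) and $v_\tau\le(2+D)v_{\tau-1}$. Then (7) gives $v_\tau\ge(J/\Gamma)\eta=\Delta$.

**One block.** Let $\Phi(x)=x_\tau\mathbf 1\{\max_{t\le\tau}|x_t|\le1/2\}$, and define $\Phi(y)$ in the same way. With $\Lambda$ from Lemma 4 for this block, the adversary records
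$$Z=\Lambda\,(1-U\Phi(x))\ge0.$$
Condition on $\mathcal F$, which consists of all the agent's coins and the history up to $y_0$, but not $U$. In both worlds, $\mathbb E[Z^2\mid\mathcal F]\le V:=4e^{Cm/N}$.

In world 1, the value of $\Phi(x)$ is settled when the adversary stops submitting the ghost. Until then the ghost, the actions and the maps $H_t$ are functions of $w+U\theta$ alone. So $\Phi(x)$ is a function of $w+U\theta$ with values in $[-1/2,1/2]$. By Pinsker's inequality, the laws $\mathcal N(\pm\theta,\mathrm{Id})$ are within total variation distance $\|\theta\|_2$. Hence
$$\mathbb E_1[Z\mid\mathcal F]\ge1-\|\theta\|_2-2\,\mathbb Q(G^c)\ge1-\Delta/4.\tag{9}$$
The last step uses that $\Delta\ge N^{-C}$, while $\mathbb Q(G^c)$ is smaller than any power of $1/N$.

In world 0, the trajectory $y$, the time $\tau$ and the event $G$ are independent of $U$. Thus $\mathbb E_{\mathbb Q}[U\Phi(y)\mathbf 1_G]=0$. Let $F$ be the event that the block contains an unsafe state, and let $p=\mathbb P_0(F\mid\mathcal F)$. Outside $F$, (b) gives $U(\Phi(x)-\Phi(y))\ge\Delta$. Using (6),
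$$\mathbb E_0[Z\mid\mathcal F]=\mathbb E_{\mathbb Q}\bigl[\bigl(1-U(\Phi(x)-\Phi(y))\bigr)\mathbf 1_G\bigr]\le1-\Delta+2\,\mathbb Q(F\cap G)\le1-\Delta+\sqrt{Vp}.\tag{10}$$

**All blocks.** Index these quantities by the block $l$, and let $\Omega=\{\sum_lZ_l\le n(1-\Delta/2)\}$. Suppose that $n\Delta^2\ge128V$.

In world 0 the agent faces the true process until the first failure, so with probability at least $1/2$ no $F_l$ occurs. Moreover
$$\mathbb E_0\sum_lp_l\,\mathbf 1\{\text{no failure before block }l\}\le1,$$
so this sum is at most 8 with probability at least $7/8$. By Chebyshev's inequality, $\sum_l(Z_l-\mathbb E_0[Z_l\mid\mathcal F_l])\le\sqrt{8Vn}$ with probability at least $7/8$. When all three events hold, (10) and Cauchy–Schwarz give
$$\sum_lZ_l\le n(1-\Delta)+2\sqrt{8Vn}\le n(1-\Delta/2).$$
Thus $\mathbb P_0(\Omega)\ge1/4$.

In world 1, use (9) and the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$. For $\alpha>0$ they give
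$$\mathbb E_1[e^{-\alpha Z_l}\mid\mathcal F_l]\le\exp\bigl(-\alpha(1-\Delta/4)+\alpha^2V/2\bigr).$$
Markov's inequality with $\alpha=\Delta/(4V)$ yields $\mathbb P_1(\Omega)\le e^{-n\Delta^2/(32V)}$. By (P1),
$$1/4\le e^{k\epsilon-n\Delta^2/(32V)}+o(1).$$

Whether or not $n\Delta^2\ge128V$, we conclude that $n\Delta^2\le CVk\epsilon$. Therefore $n\le CV\Gamma^6\epsilon N^2/k\le CV\Gamma^6B$. The lemma follows since $T<(n+1)m$. ∎

## D Proof of Theorem 3

We first record the sizes of the parameters, which follow from the maximality of $i$.

- For $r<\infty$, we have $M=\Theta(1)$, $\omega=\Theta(N^{-1/(r+2)})$ and $L=\Theta(N^{1/(r+2)}/\log^2N)$.
- For $r=\infty$, we have $i\sim(\log_2N)^{2/3}$, $M\le2^{O(\sqrt i)}$ and $L=2^{i-O(\sqrt i)}$.

In both cases $\omega\to0$, $\omega\sqrt N\to\infty$, $\beta\le N^{-1/2}$, $L\to\infty$ and $L\le N^{1/3}$.

### D.1 Proof of Lemma 3

Apply (1) with $\sigma_t=1$ and with $\sigma_t=\operatorname{sign}(u_t)$. We have $n/N=O(R\omega/M)=o(R)$ and $NR^2/n\ge cL$. So, except with probability $4e^{-cL}$, all partial sums of both kinds are at most $R/10$ in absolute value.

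On this event, induction on (3) gives $|u_t|\le R+\beta n+R/10\le13R/4$, so (3) holds throughout. Also $|u_{t+1}|\ge\operatorname{sign}(u_t)\,u_{t+1}$, and summing over $t$ gives
$$|u_n|\ge\beta\cdot\#\{t<n:|u_t|\ge\omega\}-R/10.$$
This is at least $7R/4$ unless $|u_t|<\omega$ at more than $n/16$ steps. We bound the probability of that case.

Let $\chi(x)=x^2/(4+x^2)\in[0,1]$. Its first three derivatives are bounded, and
$$\chi'(x)=\frac{8x}{(4+x^2)^2},\qquad\chi''(x)=\frac{8(4-3x^2)}{(4+x^2)^3}.$$
In particular $\chi'\psi\ge0$, $\chi''\ge8/125$ on $[-1,1]$, and $\chi''\ge-|\chi'|$ everywhere.

While $|u_t|\le5R$, put $x=u_t/\omega$ and $d=u_{t+1}-u_t$. By Lemma 1 and $\beta\le N^{-1/2}$, conditionally on the past,
$$\mathbb Ed=\beta\psi(x)+O(1/N),\qquad c\le N\,\mathbb Ed^2\le C,\qquad\mathbb E|d|^3\le CN^{-3/2},$$
with absolute constants. Taylor's theorem gives
$$N\omega^2\,\mathbb E\bigl[\chi(u_{t+1}/\omega)-\chi(x)\bigr]=M\chi'(x)\psi(x)+\tfrac12\chi''(x)\,N\,\mathbb Ed^2+O\Bigl(\omega+\frac1{\omega\sqrt N}\Bigr).$$
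For $|x|\ge1$ the first term equals $M|\chi'(x)|$, which outweighs any negative value of the second because $M\ge C_0$. The right side is therefore at least $c\,\mathbf 1\{|x|<1\}-o(1)$, uniformly in $x$.

Suppose the path stays within $5R$ and has more than $n/16$ steps with $|u_t|<\omega$. The conditional drifts of $\chi(u_t/\omega)$ then sum to at least $cn/(N\omega^2)\ge cL$. Since $\chi\in[0,1]$, its martingale part is at most $1-cL$.

This martingale, stopped when $|u_t|>5R$, has sub-Gaussian increments with variance proxy $C/(N\omega^2)$, because $\chi$ is Lipschitz. The proxies sum to at most $CL$. By Azuma's inequality the event has probability at most $e^{-cL}$. ∎

### D.2 Completing the Proof

By Lemma 1, line 1 of Algorithm 1 produces $|u|\le R$ except with probability $2e^{-cNR^2}$. Consider a cycle that starts with $|u_0|\le R$. On the event of Lemma 3, the state stays in $I$ and $7R/4\le|u_n|\le13R/4$. The reading then satisfies
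$$|j-j^*|\ge\frac N2\cos(1/4)\cdot\frac{7R}4>\frac{3NR}4,\qquad\operatorname{sign}(j-j^*)=\operatorname{sign}(u_n).$$
Outside the event in (4), the agent does not halt. Line 5 moves the state to
$$u_n-\tfrac52R\operatorname{sign}(u_n)+\xi_n,$$
which has absolute value at most $3R/4+|\xi_n|$. This is at most $R$ except with probability $2e^{-cNR^2}$.

Each cycle thus stays safe and restores $|u|\le R$, except with probability
$$Ce^{-cL}+2e^{-\epsilon NR/32}+2e^{-cNR^2}\le Ce^{-cL}.$$
By a union bound, and after decreasing $c$, the agent survives $\lceil e^{cL}\rceil$ cycles with probability at least $1/2$. It is private by Lemma 2, so $T^*\ge e^{cL}$. The values of $L$ recorded above give both bounds of Theorem 3. ∎
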